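\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of the Exponential Advantage from One More Replica}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantity $\tr(\rho^{k+1}O)$ is easy to estimate when $k+1$ copies of a $d$-dimensional state $\rho$ can be measured together. Ye, Liu, and Deng proved that with only $k$ copies at a time, error $\epsilon$ costs $\Omega(\sqrt d/(k\epsilon^{1/(k+1)}))$ samples for observables of large trace norm. We give a short, self-contained proof of their theorem. The hard instance places $k+1$ pure states on the edges of a cycle and hides a phase around it. Any $k$ copies miss an edge, and one Gaussian integration by parts turns this fact into a sample lower bound. The proof uses no permutation operators, symmetric polynomials, or L\'evy concentration. It also gives more: for fixed $k$, the bound improves to $\Omega(\sqrt d/\epsilon)$, which is optimal up to logarithmic factors, and it holds for every observable of unit operator norm.
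\end{abstract}

\tableofcontents

\section{Introduction}
Many quantities of interest in quantum experiments are polynomials in the state. Examples are the moments that determine R\'enyi entropies and the weighted moments used in virtual distillation~\cite{Huggins21}. Both have the form $\tr(\rho^{k+1}O)$. This is a linear function of $\rho^{\otimes(k+1)}$, so a learner who measures $k+1$ replicas jointly can estimate it at a cost independent of the dimension~\cite{Ekert02}.

Ye, Liu, and Deng~\cite{YLD25} showed that with one replica fewer the cost becomes exponential in the number of qubits. Their proof has several layers. Chebyshev polynomials supply two spectra with matching moments. An expansion in symmetric polynomials compares the resulting ensembles, and a positivity inequality for permutation operators shows that they are hard to tell apart. An estimate with Stirling numbers, together with L\'evy's lemma, then separates the values of $\tr(\rho^{k+1}O)$. The conclusion, however, suggests a counting argument, which leads to the question:
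\begin{center}
\textit{Can the separation be derived directly from the fact that $k$ samples cannot cover $k+1$ objects?}
\end{center}
We show that it can. We take the objects to be the edges of a cycle. The remaining work is an integration by parts and a variance computation.

\subsection{Our results}
A $k$-replica protocol with $T$ rounds measures $k$ fresh copies in each round, adaptively, and uses $kT$ samples (Section~\ref{sec:protocols}). Throughout, we write
\[
m\coloneqq k+1,\qquad \delta\coloneqq(2m)^{-k}.
\]

\paragraph{An indistinguishability principle for cycles.}
All our bounds come from one family of random states.

\begin{definition}[Cycle ensembles]\label{def:cycle}
Let $k\ge1$, $d\ge36k$, and $n\coloneqq\lceil d/(4k)\rceil$, so that $n\ge9$ and $1+kn\le d/2$. Fix mutually orthogonal subspaces $V_0,\dots,V_k$ of $\C^d$, where $V_0$ is spanned by a unit vector $\ket{a_0}$ and the others have dimension $n$. For $1\le j\le k$, draw independent Haar-random unit vectors $\ket{a_j}\in V_j$. For real $\theta$, close the cycle by setting $\ket{a_{k+1}}\coloneqq e^{i\theta}\ket{a_0}$, and define
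\[
\ket{\psi_j}\coloneqq\frac{\ket{a_j}+\ket{a_{j+1}}}{\sqrt2}\quad(0\le j\le k),\qquad
\rho_\theta\coloneqq\frac1m\sum_{j=0}^k\ket{\psi_j}\bra{\psi_j}.
\]
We call the $\ket{\psi_j}$ edge states. Given a protocol, $P_\theta$ denotes the law of its outcomes when $\rho_\theta$ is drawn once and the protocol is run on copies of it.
\end{definition}

\begin{theorem}[Indistinguishability of cycle ensembles]\label{thm:cycle}
For every $k$-replica protocol with $T$ rounds, every set $B$ of outcome records, and all real $\theta,\theta'$,
\[
\abs{P_\theta(B)-P_{\theta'}(B)}\le\frac{6kT}{\sqrt d}\,\abs{\theta-\theta'}.
\]
\end{theorem}

\paragraph{Lower bounds for estimating $\tr(\rho^{k+1}O)$.}
An estimate of $\tr(\rho_\theta^{k+1}O)$ gives an estimate of $\cos\theta$. This yields our main bound.

\begin{theorem}\label{thm:main}
Let $k,d\ge1$, let $O\neq0$ be an observable on $\C^d$, and put $\nu\coloneqq\max\{\norm O_1/d,\ \norm O_\infty/m\}$. Suppose that $10\norm O_\infty/\sqrt d\le\epsilon\le\delta\nu/6$. If a $k$-replica protocol with $T$ rounds estimates $\tr(\rho^{k+1}O)$ to additive error $\epsilon$, with probability at least $0.9$ for every state $\rho$, then
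\[
kT\ge\frac{\delta\nu}{200}\cdot\frac{\sqrt d}{\epsilon}.
\]
\end{theorem}

The main theorem of~\cite{YLD25} follows, over its whole parameter range and with an explicit constant.

\begin{corollary}[{\cite[Theorem 3]{YLD25}}]\label{cor:YLD}
Suppose that $\norm O_\infty\le1$, $\norm O_1\ge2(k+1)^{2k}$, and
\[
50(k+1)^3d^{-1/2}\le\epsilon\le(2(k+1))^{-k}\norm O_1/(10d).
\]
Then a $k$-replica protocol needs $\Omega\big(\sqrt d/(k\epsilon^{1/(k+1)})\big)$ samples to estimate $\tr(\rho^{k+1}O)$ to additive error $\epsilon$ with probability $0.9$. Explicitly,
\begin{equation}\label{eq:YLD}
kT\ge\frac{\norm O_\infty^{1/(k+1)}}{800}\cdot\frac{\sqrt d}{k\,\epsilon^{1/(k+1)}}.
\end{equation}
\end{corollary}

For $\norm O_\infty=1$ the constant in \eqref{eq:YLD} is absolute. The statement in~\cite{YLD25} does not display how its constant depends on $O$. The proof there gives a constant proportional to $(\norm O_1/d)^{1/(k+1)}$, which is at most $\norm O_\infty^{1/(k+1)}$, so \eqref{eq:YLD} loses nothing. No proof can remove the dependence on the scale of $O$. Indeed, $k=1$, $O=d^{-1/4}\Id$, and $\epsilon=d^{-1/4}/40$ satisfy the hypotheses for large $d$. The task is then to estimate purity to error $1/40$, which takes $\mathcal O(\sqrt d)$ samples~\cite{ALL22}, whereas $\sqrt{d/\epsilon}\ge d^{5/8}$.

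Theorem~\ref{thm:main} is stronger than the corollary in two ways. Fix $k$ and let $\norm O_\infty=1$. First, the theorem needs no assumption on the trace norm, so it covers even rank-one projectors. Second, its bound $\Omega(\sqrt d/\epsilon)$ matches the upper bound of~\cite[Theorem 5]{YLD25} up to logarithmic factors. For fixed $k$, this answers the question about error dependence posed in that paper.

\paragraph{Lower bounds for rank testing.}
The spectrum of $\rho_\theta$ is not random. We therefore also recover the rank-testing bound of~\cite[Corollary 7]{YLD25}, without a rounding step and without its loss of $k\sqrt{\ln k}$.

\begin{corollary}\label{cor:rank}
Let $d\ge36k$. A $k$-replica protocol needs at least $\sqrt d/24$ samples to decide, with probability $0.9$, whether a state has rank at most $k$ or has trace distance at least $2/(k+1)^3$ from all such states.
\end{corollary}

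\subsection{Overview of techniques}
\paragraph{Why degree $k+1$ sees the phase.}
In the basis $\ket{a_0},\dots,\ket{a_k}$, a diagonal entry of $\rho_\theta^{k+1}$ is a sum over closed walks of length $k+1$ on the cycle. Exactly two of these walks go all the way around. They contribute a multiple of $\cos\theta$.

\paragraph{Why $k$ replicas do not.}
View each copy of $\rho_\theta$ as a random edge state. A round misses at least one edge, so the edges it receives lie on a path. On a path, a change of $\theta$ is the same as a change of the phases of the hidden vectors $\ket{a_j}$. Thus the $\theta$-derivative of the likelihood of one round is a derivative along a rotation of these vectors.

We generate the vectors from a Gaussian and integrate by parts. A rotation has an antisymmetric generator, so all second derivatives cancel. What remains is a sum of products of gradients from two different rounds. This sum is a martingale with variance $\mathcal O(k^2T^2/d)$, which gives Theorem~\ref{thm:cycle}.

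\subsection{Future directions}
\paragraph{Other ensembles.}
The methods of~\cite{YLD25} also treat general Haar-assembled ensembles, general $(k+1)$-body observables, and general pairs of spectra with matching moments. We do not reprove those further results. Can they be obtained by a similar argument?

\paragraph{Larger classes of measurements.}
Our martingale uses the order of the rounds. The argument of~\cite{YLD25} needs only that each POVM element is a product across rounds. We do not know whether the $\sqrt d/\epsilon$ bound holds for all such POVMs and all $k$.

\section{Related works}
\paragraph{Replica advantage.}
The separation between one and two replicas is due to~\cite{ACQ22,CCHL21}. Hierarchies for other learning tasks appear in~\cite{CCHL21b,NTGK25}. The permutation inequality of~\cite{YLD25} extends inequalities from~\cite{CCHL21,CGY24}. Zeng~\cite{Zeng26} gives a version of that argument for fixed order and constant error. It keeps the permutation inequality and the symmetric polynomials, and replaces L\'evy's lemma by Chebyshev's inequality, as we do. Akresh and Beckey~\cite{AB26} give a simple proof for single-copy purity testing by partial transposition. We know of no earlier proof for general $k$ that avoids the permutation inequality.

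\paragraph{Differentiating the law of the outcomes.}
The closest work in technique is that of Li, Liu, Tian, Qin, and Lui~\cite{Li26}. They prove the $\Omega(\sqrt d/\epsilon)$ bound for purity, which is the case $k=1$, $O=\Id$, and extend it to limited quantum memory. They integrate by parts in a hidden Haar-random vector and bound a martingale of products of gradients. Steps 2 and 3 of our proof have the same plan, and Step 3 is their variance computation with weights added. Their identity uses the spherical Laplacian, which leaves a second-order term within each round. Earlier, Liu~\cite{Liu26} proved optimal single-copy bounds for higher moments by differentiating along a path of spectra and estimating martingales. The new point here is the missing edge. It produces an antisymmetric identity, with no term within a round, for every $k$.

\paragraph{Origins of the other ingredients.}
The spectra of $\rho_0$ and $\rho_\pi$ are the Chebyshev spectra of~\cite{YLD25}, and the spectrum of $\rho_\theta$ follows the path used in~\cite{Liu26}. Placing the ensemble on selected eigenvectors of $O$ is also an idea of~\cite{YLD25}. Superpositions of a fixed vector and a Haar-random vector, with a relative phase, were used for inner product estimation in~\cite{ALL22}. That a phase can be removed on a path but not on a ring is familiar from the physics of magnetic flux~\cite{BY61}. Lemmas~\ref{lem:score} and~\ref{lem:ibp} are standard. The first is the quantum Fisher information bound~\cite{BC94} for pure product states. The second is a form of Stein's identity, akin to the classical Kubo--Martin--Schwinger condition~\cite{GV75}. We prove both in Section~\ref{sec:aux}.

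\section{Preliminaries}
We write $\norm\cdot_1$ and $\norm\cdot_\infty$ for the trace and operator norms, $\norm\cdot$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order.

\subsection{$k$-replica protocols}\label{sec:protocols}
We use the model of~\cite{YLD25}. In round $t=1,\dots,T$, the protocol measures $k$ fresh copies with a POVM $\{F_{s_1,\dots,s_t}\}_{s_t}$, which may depend on the earlier outcomes $s_{<t}=(s_1,\dots,s_{t-1})$. Its output is a function of the record $s=(s_1,\dots,s_T)$. Random coins can be included in the outcomes. We write outcome sets as finite. For a general POVM, read $F$ as its density with respect to its trace measure, and read sums as integrals.

The next lemma bounds how fast the outcome probabilities of one round can change.

\begin{lemma}[Fisher information bound]\label{lem:score}
Let $\ket\Psi=\ket{\phi_1}\otimes\dots\otimes\ket{\phi_k}$, where the unit vectors $\ket{\phi_r}$ depend smoothly on a real parameter, and let a dot denote the derivative. For a POVM $\{F_s\}$, put $\ell_s\coloneqq\bra\Psi F_s\ket\Psi$ and $g_s\coloneqq\dot\ell_s/\ell_s$, with $g_s\coloneqq0$ if $\ell_s=0$. Then $\dot\ell_s=\ell_sg_s$ for all $s$, and
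\[
\sum_s\ell_sg_s=0,\qquad \sum_s\ell_sg_s^2\le4\sum_{r=1}^k\norm{\dot\phi_r}^2.
\]
\end{lemma}

\subsection{Haar measure and Gaussian vectors}\label{sec:gauss}
Let $\ket a$ be Haar-random in $\C^n$ and let $H$ be Hermitian. The standard first and second moments are $\E\bra aH\ket a=\tr(H)/n$ and $\E\bra aH\ket a^2=(\tr(H)^2+\tr(H^2))/(n(n+1))$. Hence
\begin{equation}\label{eq:var}
\Var\bra aH\ket a\le\norm H_\infty^2/n.
\end{equation}

Regard $V\coloneqq V_1\oplus\dots\oplus V_k$ as a real Euclidean space, with inner product $v\cdot w\coloneqq\operatorname{Re}\langle v|w\rangle$. Multiplication by $i$ is then an antisymmetric orthogonal map. Let $z=(z_1,\dots,z_k)$ be a standard Gaussian vector in this real space. We generate the vectors of Definition~\ref{def:cycle} as $\ket{a_j}=z_j/\norm{z_j}$. Each $\norm{z_j}^2$ is chi-squared with $2n$ degrees of freedom, and $n\ge9$, so
\begin{equation}\label{eq:chi}
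\E\norm{z_j}^{-4}=\frac1{(2n-2)(2n-4)}\le\frac3{8n^2}.
\end{equation}
All gradients below are taken with respect to $z$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $f,h$ be smooth real functions of $(a_1,\dots,a_k)$, and let $A$ be an antisymmetric real-linear map on $V$. Then
\[
\E_z[h\,(z\cdot A\nabla f)]=\E_z[\nabla h\cdot A\nabla f].
\]
\end{lemma}

\section{Indistinguishability principle for cycle ensembles}
In this section we show that $\abs{\frac{d}{d\theta}P_\theta(B)}\le6kT/\sqrt d$ for every $\theta$, which is Theorem~\ref{thm:cycle}.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Prepare each copy of $\rho_\theta$ by drawing a uniform \emph{label} $j\in\{0,\dots,k\}$ and supplying $\ket{\psi_j}$. Draw all $kT$ labels in advance, independently of each other and of $z$. Round $t$ then receives a product $\ket{\Psi_t}$ of $k$ edge states. For fixed labels and a fixed record $s$, define the following functions of $(\theta,z)$:
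\[
\ell_t\coloneqq\bra{\Psi_t}F_{s_1,\dots,s_t}\ket{\Psi_t},\qquad
L\coloneqq\prod_{t=1}^T\ell_t,\qquad
g_t\coloneqq\frac{\nabla\ell_t}{\ell_t},
\]
with $g_t\coloneqq0$ where $\ell_t=0$. By Lemma~\ref{lem:score}, $\nabla\ell_t=\ell_tg_t$ at those points too. Given the labels and $z$, the record $s$ has probability $L$.

\medskip\noindent\textbf{Step 1: every round misses an edge.}
Round $t$ has $k$ labels out of $k+1$ possible values. Let $j_t$ be the least value that is absent. Let $A_t$ be the antisymmetric map on $V$ that multiplies $V_j$ by $i$ for $j>j_t$ and vanishes on the other $V_j$.

The substitution $(\theta,z)\mapsto(\theta+\alpha,e^{\alpha A_t}z)$ fixes $a_0,\dots,a_{j_t}$ and multiplies $a_{j_t+1},\dots,a_{k+1}$ by $e^{i\alpha}$. Every edge state except $\ket{\psi_{j_t}}$ changes by at most a global phase, so $\ell_t$ does not change. Differentiating at $\alpha=0$ gives
\begin{equation}\label{eq:gauge}
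\partial_\theta\ell_t=-(A_tz)\cdot\nabla\ell_t=z\cdot A_t\nabla\ell_t.
\end{equation}

\medskip\noindent\textbf{Step 2: integration by parts.}
Since $\partial_\theta L$ is bounded, we may differentiate under $\E_z$. Use \eqref{eq:gauge}, and then Lemma~\ref{lem:ibp} with $f=\ell_t$ and $h=\prod_{u\ne t}\ell_u$:
\[
\partial_\theta\E_z[L]
=\sum_t\E_z\Big[(z\cdot A_t\nabla\ell_t)\prod_{u\ne t}\ell_u\Big]
=\E_z[LY],\qquad Y\coloneqq\sum_t\sum_{u\ne t}g_u\cdot A_tg_t.
\]
Sum over $s\in B$ and average over the labels. This gives
\begin{equation}\label{eq:derivative}
\Big|\frac{d}{d\theta}P_\theta(B)\Big|=\big|\E[\mathbf 1_BY]\big|\le\sqrt{\E[Y^2]},
\end{equation}
where $\E$ is over the labels, $z$, and the outcomes of the experiment at $\theta$.

\medskip\noindent\textbf{Step 3: the variance of $Y$.}
Write $\E_s$ for expectation over the outcomes, with the labels and $z$ fixed. For $1\le j\le k$, let $N_{tj}$ count the labels of round $t$ that equal $j-1$ or $j$. These are the copies that involve $a_j$. Let $K_t$ be the map on $V$ that multiplies $V_j$ by $2N_{tj}/\norm{z_j}^2$.

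When $z$ moves in a direction $v\in V$, we have $\norm{\dot a_j}\le\norm{v_j}/\norm{z_j}$ for $1\le j\le k$, and $\dot a_0=\dot a_{k+1}=0$. Since the subspaces are orthogonal, $\norm{\dot\psi_j}^2=(\norm{\dot a_j}^2+\norm{\dot a_{j+1}}^2)/2$. So the upper bound in Lemma~\ref{lem:score} is at most $v\cdot K_tv$. As $v$ is arbitrary,
\begin{equation}\label{eq:score}
\E_s[g_t\mid s_{<t}]=0,\qquad \E_s[g_tg_t^{\mathsf T}\mid s_{<t}]\preceq K_t.
\end{equation}

Group the terms of $Y$ by their later round. By antisymmetry,
\[
Y=\sum_ug_u\cdot W_u,\qquad W_u\coloneqq\sum_{t<u}(A_t-A_u)g_t.
\]
The maps $A_t$ and $K_t$ do not depend on the outcomes, and $W_u$ depends only on $s_{<u}$. By \eqref{eq:score}, both sums are therefore sums of martingale differences, and their cross terms have mean zero. Also, $A_t-A_u$ acts on each $V_j$ as $0$ or $\pm i$, so $(A_t-A_u)^{\mathsf T}K_u(A_t-A_u)\preceq K_u$. Hence
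\[
\E_s[Y^2]=\sum_u\E_s[(g_u\cdot W_u)^2]
\le\sum_u\E_s[W_u\cdot K_uW_u]
\le\sum_{t<u}\E_s[g_t\cdot K_ug_t]
\le\sum_{t<u}\tr(K_tK_u).
\]
The trace is over the real space $V$, in which each $V_j$ has dimension $2n$. With $N_j\coloneqq\sum_tN_{tj}$, we obtain
\[
\E_s[Y^2]\le\frac12\tr\Big[\Big(\sum_tK_t\Big)^2\Big]=4n\sum_{j=1}^k\frac{N_j^2}{\norm{z_j}^4}.
\]
The count $N_j$ is independent of $z$ and binomial with mean $2kT/m\le2T$. So $\E[N_j^2]\le4T^2+2T\le6T^2$. By \eqref{eq:chi} and $n\ge d/(4k)$,
\[
\E[Y^2]\le4nk\cdot6T^2\cdot\frac3{8n^2}=\frac{9kT^2}{n}\le\frac{36k^2T^2}{d}.
\]
Together with \eqref{eq:derivative}, this proves the theorem.
\end{proof}

\section{Lower bounds}
We now fit the cycle ensemble to the observable and apply Theorem~\ref{thm:cycle}.

\subsection{Constructing hard instances}
The first lemma gives the target quantity exactly.

\begin{lemma}\label{lem:trace}
Suppose that each $V_j$ is invariant under $O$. Then $\tr(\rho_\theta^mO)=\tau(\theta)X$, where
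\[
\tau(\theta)\coloneqq\delta\Big(\frac12\binom{2m}{m}+\cos\theta\Big)\in[0,1],\qquad
X\coloneqq\frac1m\sum_{j=0}^k\bra{a_j}O\ket{a_j}.
\]
\end{lemma}
\begin{proof}
On the span of the orthonormal vectors $\ket{a_0},\dots,\ket{a_k}$, define the unitary shift $S\ket{a_j}\coloneqq\ket{a_{j+1}}$. Then $S^m=e^{i\theta}\Id$ and $\ket{\psi_j}=(\Id+S)\ket{a_j}/\sqrt2$. On this span, therefore,
\begin{equation}\label{eq:shift}
\rho_\theta=\frac{(\Id+S)(\Id+S)^\dagger}{2m}=\frac{S^{-1}(\Id+S)^2}{2m},\qquad
\rho_\theta^m=\frac1{(2m)^m}\sum_{r=-m}^m\binom{2m}{m+r}S^r.
\end{equation}
Only $r=0,\pm m$ contribute to the diagonal, so $\bra{a_j}\rho_\theta^m\ket{a_j}=\tau(\theta)/m$ for every $j$. In particular $\tau(\theta)=\tr(\rho_\theta^m)\in[0,1]$. By invariance, $\bra{a_j}O\ket{a_{j'}}=0$ for distinct $j,j'\in\{0,\dots,k\}$, and the formula follows.
\end{proof}

The second lemma makes the mean of $X$ large.

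\begin{lemma}\label{lem:subspaces}
Let $d\ge36k$ and $\nu=\max\{\norm O_1/d,\norm O_\infty/m\}$. There are $O$-invariant subspaces $V_0,\dots,V_k$ as in Definition~\ref{def:cycle} for which $\abs{\E X}\ge\nu/3$.
\end{lemma}
\begin{proof}
Fix an orthonormal eigenbasis of $O$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Consider all ways to span $V_0,\dots,V_k$ by disjoint sets of basis vectors. Each gives $\E X=\frac1m\sum_j\tr(O|_{V_j})/\dim V_j$. Let $M$ be the largest value of $\abs{\E X}$.

Let $J$ be any set of at least $d/2$ indices. If the basis vectors are chosen uniformly from $J$, the average of $\E X$ is $\abs J^{-1}\sum_{r\in J}\lambda_r$. So $\abs{\sum_{r\in J}\lambda_r}\le dM$, and in particular $\abs{\tr O}\le dM$. Taking $J$ to be the larger of $\{r:\lambda_r\ge0\}$ and $\{r:\lambda_r<0\}$ gives
\[
\norm O_1=\Big|2\sum_{r\in J}\lambda_r-\tr O\Big|\le3dM.
\]
Next choose $V_1,\dots,V_k$ without using the first or last basis vector. Moving $V_0$ from one of these two vectors to the other changes $\E X$ by $(\lambda_1-\lambda_d)/m$, which is thus at most $2M$. Hence $\norm O_\infty\le\abs{\tr O}/d+\lambda_1-\lambda_d\le3mM$.
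\end{proof}

\subsection{Applications in estimating $\tr(\rho^{k+1}O)$}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\nu\le\norm O_\infty$, the assumptions on $\epsilon$ force $\sqrt d\ge60/\delta$, so $d\ge36k$. Take the subspaces from Lemma~\ref{lem:subspaces}. Replacing $O$ by $-O$ if necessary, we have $\mu\coloneqq\E X\ge\nu/3$. By independence and \eqref{eq:var},
\[
\Var X\le\frac{k\norm O_\infty^2}{m^2n}\le\frac{4\norm O_\infty^2}{d}\le\frac{\epsilon^2}{25}.
\]
Chebyshev's inequality gives $\abs{X-\mu}<\epsilon$ with probability at least $0.96$. By Lemma~\ref{lem:trace}, the output of the protocol on $\rho_\theta$ is then at distance less than $2\epsilon$ from $\mu\tau(\theta)$, with probability at least $0.8$.

Put $x\coloneqq2\epsilon/(\delta\mu)$, so that $x\le6\epsilon/(\delta\nu)\le1$, and let $\theta_\pm\coloneqq\arccos(\pm x)$. Then
\[
\mu\tau(\theta_\pm)=\mu\tau(\pi/2)\pm2\epsilon,\qquad
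\abs{\theta_+-\theta_-}=2\arcsin x\le\pi x.
\]
Let $B$ be the event that the output exceeds $\mu\tau(\pi/2)$. We have $P_{\theta_+}(B)\ge0.8$ and $P_{\theta_-}(B)\le0.2$. Theorem~\ref{thm:cycle} gives
\[
0.6\le\frac{6kT}{\sqrt d}\cdot\frac{6\pi\epsilon}{\delta\nu}.
\]
Since $60\pi<200$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:YLD}]
The hypotheses imply those of Theorem~\ref{thm:main}. We have $\delta\nu/\epsilon\ge1$ and $\delta\nu\ge(2m)^{-m}\norm O_\infty$, so
\[
\frac{\delta\nu}{\epsilon}\ge\Big(\frac{\delta\nu}{\epsilon}\Big)^{1/m}\ge\frac1{2m}\Big(\frac{\norm O_\infty}{\epsilon}\Big)^{1/m}.
\]
As $2m\le4k$, Theorem~\ref{thm:main} gives \eqref{eq:YLD}.
\end{proof}

\subsection{Applications in rank testing}
\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The eigenvalues of $S$ are the $m$-th roots of $e^{i\theta}$. By \eqref{eq:shift}, the eigenvalues of $\rho_\theta$ on the span of the $\ket{a_j}$ are $\frac1m(1+\cos\frac{\theta+2\pi r}{m})$ for $0\le r\le k$. At $\theta=m\pi$ one of them vanishes, so the rank is at most $k$. At $\theta=(m+1)\pi$ all are at least $\frac1m(1-\cos\frac\pi m)\ge2/m^3$. Any state of rank at most $k$ annihilates a unit vector in the support of this second state, so their trace distance is at least $2/m^3$. Theorem~\ref{thm:cycle} now gives $0.8\le6\pi kT/\sqrt d$.
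\end{proof}

\section{Proofs of auxiliary lemmas}\label{sec:aux}
\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
Split each $\ket{\dot\phi_r}$ into a multiple of $\ket{\phi_r}$ and a part orthogonal to $\ket{\phi_r}$. The multiple is purely imaginary because $\norm{\phi_r}=1$. The product rule gives $\ket{\dot\Psi}=ic\ket\Psi+\ket\Phi$, where $c$ is real and $\ket\Phi$ is a sum of $k$ mutually orthogonal terms, with $\norm\Phi^2\le\sum_r\norm{\dot\phi_r}^2$. By Cauchy--Schwarz,
\[
\dot\ell_s^{\,2}=\big(2\operatorname{Re}\bra\Psi F_s\ket\Phi\big)^2\le4\ell_s\bra\Phi F_s\ket\Phi.
\]
So $\dot\ell_s=0$ whenever $\ell_s=0$, and $\sum_s\ell_sg_s^2\le4\norm\Phi^2$. Finally, $\sum_s\ell_sg_s=\sum_s\dot\ell_s=0$ because $\sum_s\ell_s=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ibp}}
\begin{proof}
Put $G\coloneqq hA\nabla f$. In real orthonormal coordinates,
\[
\operatorname{div}G=\nabla h\cdot A\nabla f+h\sum_{p,q}A_{pq}\,\partial_p\partial_qf.
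\]
The last sum vanishes by antisymmetry. So the claim is the Gaussian identity $\E[z\cdot G]=\E[\operatorname{div}G]$, which is integration by parts in each coordinate.

The singularities at $z_j=0$ do not affect this step. With $R\coloneqq\min_j\norm{z_j}$, the field $G$ is $\mathcal O(R^{-1})$ and its first derivatives are $\mathcal O(R^{-2})$. On almost every line parallel to a coordinate axis, $R$ is bounded away from zero, so the one-dimensional identity holds there. Fubini's theorem applies because $\E[R^{-2}]<\infty$ by \eqref{eq:chi}.
\end{proof}

\end{document}
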